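# Universal Metacells and SETH-Optimal Running Times for Cubic Barred Simple Loop and Planar Hamiltonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang's T-metacell framework (arXiv:2202.02046) rests on the puzzle Cubic Barred Simple Loop. We solve this puzzle on boards with $w$ rows in time $\beta^w$, up to polynomial factors, with a base $\beta$ that is optimal under the randomised Strong Exponential Time Hypothesis. The base is $\sqrt{2+2\sqrt2}$ for satisfiability and $\sqrt8$ for counting solutions, and we determine it for counting modulo every fixed integer. We do the same for Hamiltonian cycles in plane drawings of width $w$. The lower bounds come from a universality theorem: metacells realise every finite behaviour that planarity and the chessboard colouring allow.

## 1 Introduction

In Barred Simple Loop, one is given a rectangular board with bars between some of its cells. The task is to draw one loop that visits every cell once and crosses no bar. The board is *cubic* if no cell has more than three accessible neighbours. Tang [1] introduced the cubic genre and proved thirty other genres NP-complete by imitating its cells with 'T-metacells'. The MIT Hardness Group [2] extended the method to ASP-completeness.

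The closing remarks of [1] raise the matter of exact time complexities, which completeness results do not settle. We determine them for the cubic genre, in terms of the number of rows. We consider three tasks and attach a number $\lambda$ to each. Here $m\ge2$ is fixed, and $q$ is the largest prime power dividing $m$.

| Task | $\lambda$ | $\sqrt{\lambda(\lambda+2)}$ | $1+\lambda$ |
|---|---|---|---|
| Satisfiability | $\sqrt2$ | 2.197… | 2.414… |
| Counting modulo $m$ | $2\cos(\pi/2q)$ | 2.542… for $q=3$ | 2.732… for $q=3$ |
| Exact counting | $2$ | 2.828… | 3 |

By *SETH* we mean that for no $\eta>0$ does a bounded-error randomised algorithm decide CNF formulas on $v$ variables in time $O^*(2^{(1-\eta)v})$. The notation $O^*$ hides factors polynomial in the input size. Our algorithms are randomised for satisfiability and deterministic for counting.

**Theorem 1.** *For Cubic Barred Simple Loop on boards with $w$ rows, each task can be solved in time $O^*(\beta^w)$, where $\beta=\sqrt{\lambda(\lambda+2)}$. Under SETH, it cannot be solved in time $O^*((\beta-\varepsilon)^w)$ for any $\varepsilon>0$.*

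A *plane drawing of width $w$* is a crossing-free drawing with $x$-monotone edges in which the vertices have distinct $x$-coordinates, and every vertical line avoiding them meets at most $w$ edges.

**Theorem 2.** *For Hamiltonian cycles in graphs given with a plane drawing of width $w$, Theorem 1 holds with $\beta=1+\lambda$. The lower bounds hold for bipartite graphs of maximum degree three. Under SETH, moreover, Hamiltonicity of planar graphs given with a path decomposition of width $w$ cannot be decided in time $O^*((2+\sqrt2-\varepsilon)^w)$.*

For general graphs, the optimal base for Hamiltonicity is $2+\sqrt2$ in the pathwidth (Cygan, Kratsch and Nederlof [3]) and $1+\sqrt2$ in the cutwidth (Bojikian, Chekan and Kratsch [4]). By Theorem 2, planarity improves neither. This answers the Hamiltonian cycle case of a question of van Geffen, Jansen, de Kroon and Morel [5]. Curticapean, Lindzey and Nederlof [6] proved a tight pathwidth bound for exact counting in general graphs, and lower bounds modulo odd primes. We know of no earlier tight bounds for these planar counting problems with every modulus.

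Tang's framework was inspired by door gadgets, which can simulate every gadget of their model [7]. Our main tool is the corresponding statement for loops, proved in Section 2. Section 3 supplies the algebra, and Section 4 proves Theorems 1 and 2.

## 2 Framework

### 2.1 Revisiting Metacells

A *gadget* is a graph drawn without crossings in a disc, with dangling edges, its *exits*, running to the boundary. A *cover* is a set of edges that meets every vertex twice. It consists of paths between exits and closed loops. A *solution* is a cover without closed loops.

The *pairing* of a cover records which exits are joined. The *behaviour* of a gadget gives the number of solutions with each pairing.

A *metacell* will be a barred rectangle with even sides, in which every cell has at most three edges, exits included. Colour it as a chessboard, and give each exit the colour of its cell. The pairing of a solution is non-empty and non-crossing. Counting edge ends at the cells of each colour shows that it uses equally many black and white exits. Call a pairing with these three properties *admissible*.

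**Theorem 3.** *Fix a left and a right list of coloured exits, and any function $\omega$ from their admissible pairings to the non-negative integers. Take any rectangle with sufficiently large even sides. Place the exits in order on its left and right sides, on cells of the correct colours, at least ten cells from each other and from the corners. Then bars can be added to make a metacell with behaviour $\omega$.*

If $\omega=0$, we bar everything. So assume $\omega\ne0$, which means that exits of both colours occur.

### 2.2 Introducing Networks

A *network* is a gadget in which some non-exit edges are *forced*, meaning that every cover must contain them. The other edges are *optional*. We allow two kinds of vertex:

- a *fork* has one forced edge and two optional edges;
- a *junction* has no forced edge, and two or three optional edges.

The vertices are coloured so that optional edges join opposite colours. Along a path of optional edges through forks, used and unused edges alternate.

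We use four parts. All their new vertices are forks, and all preserve the colouring condition. A forced edge may be pulled across a face as a thin finger to bring it where it is needed.

**Switch.** Bring two forced edges side by side, cut both, and attach the four ends to a 4-cycle of optional edges. The cycle has two states. When *off*, it restores the two edges. When *on*, it reconnects them the other way. Turning on a switch between a closed loop and a different component merges the two.

**Ring.** Subdivide an optional edge $uv$ as $u,a,b,c,d,v$. Add a forced chord $ac$ on one side and a forced chord $bd$ on the other. If $uv$ was used, it becomes the path $u,a,c,b,d,v$. If it was unused, the four new vertices form a closed loop.

**Selector.** Put a forced circle beside a forced edge, and join them by a row of switches. If none is on, the circle is a closed loop. If two or more are on, a closed loop forms between consecutive ones. So in a solution exactly one switch is on, and the whole part acts as the original edge.

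**Tie.** This is the exclusive-or line of Garey, Johnson and Tarjan [8]. Subdivide two optional edges on a common face as $u_0,\dots,u_5$ and $v_0,\dots,v_5$, and add forced edges $u_iv_i$ for $1\le i\le4$. If the two paths alternate in the same phase, there is a closed loop. Otherwise we obtain
$$u_0,u_1,v_1,v_2,u_2,u_3,v_3,v_4,u_4,u_5,$$
or the same path with $u$ and $v$ exchanged. Thus a tie keeps precisely those solutions that use exactly one of the two edges.

A tie can cross a forced edge. Insert into that edge two forks joined by two parallel optional edges, tie to the near one, and continue from the far one. Hence two optional edges can be tied along any curve that crosses only forced edges, including those of earlier ties. By choosing which edge of a switch to tie to, we can make its state equal to, or opposite to, that of another optional edge.

### 2.3 Allowing Every Pairing

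**Lemma 4.** *There is a connected network $H$ with the given exits in which every admissible pairing is the pairing of a cover.*

*Proof.* Draw the $k$ exits as optional strands running from left to right. The colour of such a strand is that of the next vertex it meets. Beneath them, start $k$ forced U-turns, giving $2k$ forced strands.

An optional strand can be exchanged with the forced strand below it, using two forks $a,b$ joined by an optional edge. Attach the incoming optional edge and the outgoing forced edge to $a$. Attach the incoming forced edge and the outgoing optional edge to $b$. The optional strand keeps its colour and its used or unused status, and the paths continue in their original vertical order.

Move every optional strand below every forced one in this way. If $j$ exits are used, their paths now occupy the top $j$ forced strands.

End the forced strands with a sequence of switches between neighbours, followed by $k$ U-turns. Any non-crossing perfect matching of these strands is obtained, up to closed loops, by turning on some sequence of such switches. This is the usual generation of Temperley–Lieb diagrams. Concatenate one sequence for each matching. We can then join the top $j$ strands according to the desired pairing.

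It remains to end the optional strands. Feed two neighbouring strands of opposite colours into the two rows of a $2\times3$ grid of junctions. They emerge with their colours exchanged. Writing 1 for a used strand, the grid has covers giving
$$00\to00,\qquad 10\to01,\qquad 01\to10,\qquad 11\to11,\qquad 11\to00 .$$
So it can exchange the two strands, or cancel them if both are used.

With such grids, move all black strands above the white ones and then below them, and delete the final outgoing edges. Every black strand meets every white strand. An admissible pairing uses equally many of each, so the used strands can be cancelled in pairs. ∎

### 2.4 Selecting the Solutions

A *zone* is a component of the disc with the optional edges of $H$ removed. Our parts only subdivide optional edges, add forced edges, or add small disjoint optional cycles. We exclude the insides of these new cycles from the zones, which therefore stay connected.

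Assign each junction to the zone at one of its corners, and each fork to the zone containing its forced edge. A black fork has *charge* $1$ and a black junction has charge $2$. White vertices have the opposite charges.

**Lemma 5.** *Parts can be added to $H$ so that its behaviour is $\omega$, every zone has total charge zero, and every optional edge of $H$ carries a tie.*

*Proof.* Take a set $\Sigma$ of labels, with $\omega(\pi)$ labels for each pairing $\pi$. For each label, choose a cover of $H$ with the corresponding pairing.

*Step 1: removing closed loops.* Put a ring on every optional edge of $H$. Each side of an edge of $H$ now has a forced representative: the edge itself, or a chord. At each corner of each vertex of $H$, put a switch between the representatives of the two edges.

Extend a chosen cover with these switches off. Every component contains a representative, and the two representatives of an edge lie in the same component. Since $H$ is connected, the switches connect all the components. At least one component is a path.

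We can therefore repeatedly turn on a switch between a closed loop and a path, until no closed loop remains. Each label now has a solution with the correct pairing.

*Step 2: adding signals.* In each ring from Step 1, call $ua$ and $ab$ the *carriers*. Exactly one of them is unused in any cover. Name the two sides of the underlying edge of $H$ its first and second sides.

Each face beside a carrier has a forced edge on its boundary. Pull disjoint fingers from these edges to run along both sides of every carrier. On each carrier, put a ring $R_\rho$ for every $\rho\in\Sigma$, and join each of its chords to the adjacent finger by a switch.

Extend the solution labelled $\sigma$ as follows. If the carrier is used, both switches of $R_\rho$ are off. If it is unused, the first switch is on exactly when $\sigma=\rho$, and the second is on exactly when $\sigma\ne\rho$. Each new closed loop is absorbed by one switch, so we again have a solution.

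*Step 3: balancing charges.* Up to sign, the charge of a vertex is its number of used optional edges. Applying this to any of our solutions shows that the total charge is zero. The charge of each zone is even, because each forced edge has two ends.

A ring adds $2$ to the zone on one side and $-2$ to the zone on the other, and we may choose which side is which. Extra rings along a spanning tree of adjacent zones therefore make all charges zero. Attach them as in Step 2, and in every labelled solution turn on just the first switch when the carrier is unused. Call the resulting network $H'$.

*Step 4: adding controllers.* In each zone, place a selector whose switches are indexed by $\Sigma$. Its active switch gives the zone a label.

For each optional edge $e$ of $H'$ bordering the zone, add another selector. It has a switch for each label whose solution avoids $e$, tied to equal that label's switch in the first selector. It has one further switch, tied to be on exactly when $e$ is used. Thus $e$ must agree with the solution named by the zone's label. All these ties can be drawn within the zone. Switches and ties add equally many black and white forks, so the charges remain zero.

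Suppose that the zones on the first and second sides of an edge of $H$ have labels $\sigma\ne\sigma'$. One carrier of this edge is unused, and both labelled solutions agree with that. On this carrier, both switches of $R_{\sigma'}$ are off, which leaves a closed loop.

So in a solution all zones have the same label. That label determines every edge, and each label gives exactly one solution. ∎

### 2.5 Creating the Metacell

We now prove Theorem 3 by drawing this network on the board. Divide the rectangle into $2\times2$ *blocks*, and call a path of blocks a *corridor*. All edges not mentioned below are barred. The tentacles adapt those of Itai, Papadimitriou and Szwarcfiter [9], and the final filling step follows [2].

Each side of a block has one cell of each colour. Given a black starting cell, a corridor therefore has a unique *zigzag*. This path visits the blocks in order, enters each at a black cell, and goes the long way round to the white cell on the outgoing side. The same holds with the colours exchanged.

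**Directing the optional edges.** The optional edges split into cycles of forks, and paths through forks that end at junctions or exits. Direct each cycle consistently. Each path carries a tie, so it contains two consecutive forks whose forced edges leave on the same side. Call the edge between them *short*, and direct the rest of the path away from it. Every fork now has exactly one outgoing edge, and no junction has any.

**Forks.** Replace a white fork and its outgoing edge by a corridor, called a *tentacle*. Its first block is the *head*. Let $x$ and $y$ be the white and black cells at the back of the head. The *tip* $t$ is the white cell at the far end. Open the edges of the corridor's outline cycle and of the zigzag from $y$ to $t$.

Attach the forced edge sideways at $y$, the other optional edge backwards at $x$, and the outgoing edge forwards at $t$. No cell has more than three edges. In particular, the inner cell of a turn gets only one edge besides those of the outline.

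The tentacle has exactly two solutions, just as the fork did:

- A solution from $y$ to $x$ closes up to a Hamiltonian cycle of an outerplanar graph, so it is the outline.
- A solution from $y$ to $t$ crosses each two-edge cut between blocks once, so it is the zigzag.

The same is true if the tentacle is prolonged by half a block. A quarter-turn of the head exchanges the colours, and a diagonal reflection reverses the cyclic order of its three connections. So every fork can be drawn. For a short edge, put two heads back to back as mirror images.

**Junctions.** A black junction $J$ uses two blocks, with cells $(i,j)$ for $0\le i\le1$ and $0\le j\le3$.

```
            |   |
    --o     t - o        row 3
      |     |
    --t --- J   f --     row 2
            |   |
        --- t   f        row 1
            |   |
        --- o   f --     row 0
```

Put $J$ at $(0,2)$. One tentacle arrives from the north, is prolonged into row 3, and has tip $(0,3)$. Another arrives from the west, is prolonged into $(0,0)$ and $(0,1)$, and has tip $(0,1)$. The third, if present, arrives from the west with tip $(-1,2)$.

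The three remaining cells form a path with two white ends. Pull a forced edge from the junction's assigned corner through this path. White junctions are obtained by a quarter-turn.

**Forced edges.** The forced edges are now cut into pieces that join specified cells, which we call *sockets*. A black fork supplies one white socket, and a black junction supplies two. As the charges vanish, each zone has equally many sockets of the two colours.

Call a piece *good* if its sockets have opposite colours. A good piece can be drawn as the zigzag of any corridor, with only the zigzag's edges open.

To repair the other pieces, use a *contact block*, which carries two separate paths. One passes through its black south-west cell, between the west and south sides. The other passes through the remaining three cells, between the east and north sides, and has white ends.

Suppose a zone has a white–white piece. Then it also has a black–black piece. Join such a pair by a curve in the zone that avoids the blocks already placed and crosses as few pieces as possible. By minimality, the crossed pieces are good and distinct.

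Put a contact block between each two consecutive pieces along the curve, with its black path on the earlier piece. Each end piece splits into two good pieces. Each crossed piece receives one black path and one white path, which we order so that all three resulting pieces are good. Repeat until every piece is good.

**Filling.** Enlarge the plane drawing until all its connections can be followed by disjoint corridors. Make each corridor leave and arrive straight, and give it both a left and a right turn in open space. Keep corridors two blank blocks apart from everything else, except at their ends, where they fan out. The blank blocks in each face are then connected. The tentacles at the exits can be led to the prescribed rows using a number of columns that depends only on $k$.

The outer cell of a turn has degree two, so the edges along both outer sides of that block are always used. If a blank block lies beside such an edge, replace the edge by a detour through its four cells. This preserves the solutions and the old degrees, and the other three sides of the new block become edges of the same kind. Every face has a turn to start from, so all blank blocks can be absorbed. This proves Theorem 3. ∎

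### 2.6 Attaching Ladders

A *ladder* is a horizontal $2\times\ell$ grid with no internal bars, and with exits at the ends of its two rows. We need gadgets that receive several ladders packed together.

**Lemma 6.** *Fix $B$ and $q$. In Theorem 3, the first or last $2B$ exits on either side may instead be attached to $B$ ladders that enter through the top or bottom $2B$ rows, with the other exits near the middle rows. Each ladder extends into the rectangle by a positive multiple of $2q$, and the rest of the rectangle has behaviour $\omega$.*

*Proof.* By symmetry, consider the top left. Extend the $i$th ladder from the top by $(B-i+1)M$ cells, where $M$ is a large multiple of $2q$. A tentacle reaches its lower end cell from the south. Another reaches its upper end cell from the east, having also come from the south and turned a few blocks away.

These $2B$ tentacles are well separated and in the correct order, so we route them like any other exits. The blank spaces between them open southwards, so the filling step still applies. ∎

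## 3 Counting Loops with Heights

A *$(j,n)$-diagram* is a non-crossing perfect matching of $j$ points on the left and $n$ points on the right. Diagrams compose by gluing, with each closed loop replaced by a factor $\delta$. Every diagram is a product of *cups*, which start two neighbouring strands, and *caps*, which join two.

Define polynomials in $\delta$ by $[0]=0$, $[1]=1$ and $[j+1]=\delta[j]-[j-1]$. At $\delta=2\cos\theta$ we have $[j]=\sin j\theta/\sin\theta$. At $\delta=0$, the polynomial $[2j+1]$ takes the value $\pm1$, and the polynomial $[2j]/\delta$ takes the value $\pm j$.

### 3.1 The Height Model

We use the classical height model of Pasquier [10]. Fix a real $\delta$, and let $h$ be the least positive integer with $[h]=0$, or $\infty$ if there is none. A *walk* starts at height 1, takes steps $\pm1$, and stays strictly between $0$ and $h$. Let $W_n$ be the vector space whose basis is the set of $n$-step walks.

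A cup replaces a height $a$ by
$$(a,a+1,a)+\frac{[a-1]}{[a]}\,(a,a-1,a),$$
where terms out of range are omitted. A cap sends $(a,a+1,a)$ to $\frac{[a+1]}{[a]}(a)$, sends $(a,a-1,a)$ to $(a)$, and sends every other triple to zero.

Operations at disjoint positions commute. A cup followed by a cap at a neighbouring position is the identity, since the two coefficients are reciprocal. A cup followed by a cap at the same position multiplies by $([a+1]+[a-1])/[a]=\delta$. These are the defining relations of diagrams, so a $(j,n)$-diagram gives a well-defined map $W_j\to W_n$. In particular, a system of $\ell$ closed loops acts on $W_0$ as $\delta^\ell$.

Let $d_n(b)$ count the $n$-step walks ending at $b$. A path on $h-1$ vertices has spectral radius $2\cos(\pi/h)$. Hence, for fixed finite $h\ge3$,
$$d_n(b)=\Theta\big((2\cos(\pi/h))^n\big)\qquad\text{for } 0<b<h \text{ and large } n\equiv b-1 \pmod 2. \tag{1}$$
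For every $h$ we have $\dim W_n\le2^n$.

### 3.2 Distinguishing Diagrams

Let $q$ be a power of the prime $p$, and put
$$P=q/p,\qquad s=2P-1,\qquad h=2q,\qquad\lambda=2\cos(\pi/h).$$

A *link state* is a $(j,n)$-diagram in which no two left points are joined. Read its right points from the top, starting at height 1. Step down at the second end of an arc, and up at every other point. Call the state *low* if it stays below height $h$. Low link states correspond bijectively to walks ending at $j+1$.

Write $\bar y$ for the mirror image of $y$. Let $\langle x,y\rangle$ be the coefficient of the identity diagram in $x$ followed by $\bar y$.

**Lemma 7.** *At $\delta=0$, the integer matrix $\langle x,y\rangle$ on the low link states with $s$ left points and $n$ right points is invertible modulo $p$.*

The proof truncates the usual Gram determinant calculation [11]. Ranks of this kind also appear in the modular representation theory of Temperley–Lieb algebras [12].

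*Proof.* First work at $\delta=\lambda$, with $b-1$ left points, where $0<b<h$. Every non-identity $(b-1,b-1)$-diagram kills the straight walk $(1,\dots,b)$, since it passes through too few strands to reach height $b$.

The matrix is therefore a product of two square matrices. The first records the image of the straight walk under each $x$. The second records, for each $\bar y$, the coefficient of the straight walk in the image of each walk.

Both are triangular, because only walks lying pointwise below the walk of the link state contribute. The first has unit diagonal. A diagonal entry of the second is the product of $[a+1]/[a]$ over the down steps $a+1\to a$ of the walk. Splitting by the last step, the determinant satisfies
$$D_n(b)=D_{n-1}(b-1)\,D_{n-1}(b+1)\left(\frac{[b+1]}{[b]}\right)^{d_{n-1}(b+1)},$$
with $D=1$ and $d=0$ at heights $0$ and $h$. We claim that
$$D_n(b)=\prod_{r\ge1,\ b+2r<h}\left(\frac{[b+r]}{[r]}\right)^{d_n(b+2r)}. \tag{2}$$

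This is clear for $n=0$. For the induction, expand $d_n(c)=d_{n-1}(c-1)+d_{n-1}(c+1)$, and collect the factor raised to the power $d_{n-1}(b+2r+1)$. On both sides of the recursion, it is $[b+1]$ when $r=0$, and otherwise
$$\frac{[b+r]\,[b+r+1]}{[r]\,[r+1]}.$$
When $b+2r+2=h$, the ratio $[b+r+1]/[r+1]$ is absent from (2). It then equals 1, because $[j]=[h-j]$. This proves (2).

Let $\zeta=e^{\pi i/h}$ and $\xi=\zeta^2$, and let $\mathfrak p$ be a prime of $\mathbb Z[\zeta]$ above $p$. For a root of unity $z\neq1$ in this ring, the valuation of $1-z$ at $\mathfrak p$ depends only on the order of $z$. It is positive exactly when that order is a power of $p$. The order of $-\xi$ is a power of $p$, so $\lambda=\zeta^{-1}(1+\xi)$ lies in $\mathfrak p$.

Now take $b=2P$. Up to a root of unity, each ratio in (2) is $(1-\xi^{2P+r})/(1-\xi^r)$, with both exponents strictly between $0$ and $2q$. The two powers of $\xi$ have the same order, except possibly when $p$ and $r$ are both odd. In that case both orders are even, and both valuations are zero.

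So $D_n(2P)\notin\mathfrak p$. The matrices at $\delta=\lambda$ and $\delta=0$ agree modulo $\mathfrak p$, which proves the lemma. ∎

### 3.3 Closing the Loop

The *closure* of an $(s,s)$-diagram joins its left points to its right points by $s$ parallel arcs.

**Lemma 8.** *There is an integer combination $f$ of $(s,s)$-diagrams with the following property. For any $(s,s)$-diagram $t$, the total coefficient of single loops in the closure of $ft$ is congruent modulo $q$ to $\pm P$ if $t$ is the identity, and to $0$ otherwise.*

*Proof.* If $q$ is prime, then $s=1$ and we take the single strand.

In general, we use the Jones–Wenzl projector on $s$ strands. Over $\mathbb Q(\delta)$, this is the unique combination with identity coefficient 1 that annihilates every non-identity diagram. Its closure is $[s+1]$. It exists over a commutative ring containing $\delta$ whenever all the quantum binomial coefficients $\prod_{i=1}^{k}[s+1-i]/[i]$, for $k\le s$, are units there [13].

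At $\delta=0$ these polynomials take the values $\pm\binom{P-1}{\lfloor k/2\rfloor}$, which are not divisible by $p$. So the projector has coefficients in the localisation of $\mathbb Z[\delta]$ at $(p,\delta)$.

Its product with $t$ has closure $[2P]$ if $t$ is the identity, and $0$ otherwise. Divide by $\delta$, set $\delta=0$, and reduce the coefficients modulo $q$. ∎

## 4 Main Gallery

We give the two algorithms first. The lower bounds then share one board layout, and differ in how they encode truth assignments.

### 4.1 Solving Plane Drawings

Let $Z(\delta)$ be the sum of $\delta^{\ell}$ over all covers of the graph, where $\ell$ is the number of loops. The number of Hamiltonian cycles is the constant term of $Z/\delta$.

To evaluate $Z$, sweep a vertical line across the drawing. For each set of $j$ edges meeting the line, store a vector in $W_j$ that sums the partial covers using exactly those edges. Passing a vertex applies a cup, a cap or the identity for each choice of two incident edges. Each operation sends a walk to at most two walks.

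If $\dim W_j=O(\lambda^j)$, the table has size $O((1+\lambda)^w)$. It remains to choose values of $\delta$ with this property.

**Exact counting.** Evaluate at $\delta=2,3,\dots$ and interpolate.

**Counting modulo $m$.** By the Chinese remainder theorem, it suffices to treat a prime power $q$. The polynomial $F=[2q]/\delta$ is monic, has integer coefficients, and has constant term $\pm q$. Its roots are simple and non-zero, and each has $h\le2q$, so (1) gives the required bound on $\dim W_j$.

Evaluate $Z/\delta$ at all these roots. The arithmetic takes place in a fixed number field, on numbers of polynomial length. The values determine the remainder of $Z/\delta$ on division by $F$. Its constant term is the required count modulo $q$.

**Satisfiability.** Give the edges independent random weights between $1$ and twice the number of edges. Keep track of total weight, and count modulo 2. If a Hamiltonian cycle exists, the lightest is unique with probability at least $1/2$, by the isolation lemma [14]. We answer yes if any weight has an odd count.

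This proves the upper bounds of Theorem 2.

### 4.2 Solving Cubic Barred Simple Loop

We run the same algorithms along cheaper cuts. The *cost* of crossing a connection is the sum of $\lambda^j$ over its states, where $j$ is the number of strands in the state. An ordinary edge costs $1+\lambda$. The table size is at most a constant times the product of the costs along the cut.

The bars divide each column into vertical segments. We construct a top-to-bottom cut for each column, costing at most $\beta=\sqrt{\lambda(\lambda+2)}$ per row.

**One cell.** The loop must pass horizontally, so we cut through a forced strand, at cost $\lambda\le\beta$.

**Two cells.** Split the segment into a left half and a right half, joined by a connection with three states:

1. one strand, from the upper left edge to the lower right edge;
2. one strand, from the lower left edge to the upper right edge;
3. two strands, which each half independently either leads to its two horizontal edges or joins through the vertical edge.

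This reproduces every legal configuration once. It also adds one illegal configuration, in which both halves join the strands. That configuration is a closed loop by itself, so on a board with more than two cells it does not affect the constant term of $Z/\delta$. The cost is $2\lambda+\lambda^2=\beta^2$.

**Three or more cells.** Divide the segment into pieces of $k\in\{3,4,5\}$ cells. Since the board is cubic, at most $3k-2(k-1)=k+2$ edges leave a piece. Pass each piece on the side with fewer horizontal edges. When the cut crosses a vertical edge between two pieces, share its cost equally between them.

A piece then costs at most $u^{(k+2)/2}$, where $u=1+\lambda\ge1+\sqrt2$. This is at most $\beta^k$, because
$$(\beta^2/u)^k=(u-1/u)^k\ge(0.82\,u)^3\ge u^2 .$$

Move from one column's cut to the next, one row at a time. Each intermediate cut follows the new cut above the current row and the old cut below it. It meets at most two incomplete pieces and a bounded number of other edges, so it costs $O(\beta^w)$. Each move involves a bounded number of cups and caps. This proves the upper bounds of Theorem 1.

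### 4.3 Laying Out a Formula

We follow the usual scheme for width lower bounds [15], in which groups of variables travel along the board and the constraints are checked in turn.

Fix $q$, taking $q=2$ for satisfiability. Let $P$, $s$ and $f$ be as in Section 3, and let $B$ be a large even constant.

**Bundles.** A *bundle* is a stack of $B$ ladders. At each end of a ladder we will use the *upper* exit, the *lower* exit, or *both*. By colour counting, a ladder of even length $\ell$ then has a solution only if its two ends have the same type.

In types upper and lower, the zigzag is the only solution. In type both, either the two strands pass straight through, or they are cut into two U-turns at one of $\ell-1$ places. Two cuts would enclose a loop. Writing $E$ for the diagram consisting of two U-turns, the ladder thus acts as
$$1+(\ell-1)E. \tag{3}$$

A *pattern* $\tau$ gives each ladder of a bundle a type, with as many upper as lower. It uses an even number $|\tau|$ of exits at each end, half of each colour.

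The sum of $\lambda^{|\tau|}$ over all patterns is the constant term of $(\lambda z+\lambda z^{-1}+\lambda^2)^B$. This is the sum of the squares of the $B+1$ coefficients of the $(B/2)$th power. By the Cauchy–Schwarz inequality,
$$\sum_\tau\lambda^{|\tau|}\ \ge\ \frac{\beta^{2B}}{B+1}. \tag{4}$$

**Codes.** A *code* is a set of symbols. Each symbol $a$ has a pattern $\tau$, a *sender* $S_a$ and a *receiver* $R_a$. The sender is an integer combination of $(2s,|\tau|)$-diagrams, and the receiver is one of $(|\tau|,2s)$-diagrams. Of the $2s$ points, the upper $s$ form the *outgoing cable* and the lower $s$ the *returning cable*.

Our codes will have $\Omega(\beta^{2B}/B)$ symbols. Keep $2^g$ of them, with $g$ as large as possible, and identify them with the assignments to $g$ variables.

The input is a list of constraints on $v$ variables, each a clause or an affine equation modulo 2. Pad the variables and divide them into $G=\lceil v/g\rceil$ groups. Each constraint can be evaluated by passing one bit through the groups, in either order.

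**The board.** The board has $w=2BG+K$ rows, where $K$ is an even constant. It is divided into stages, whose common length is a multiple of $2q$. A stage for group $i$ consists of one rectangle of $2B+K$ rows, called its *gate*, with $i-1$ bundles above it and $G-i$ below.

A *downward sweep* treats the groups in increasing order. Each gate receives its bundle at the bottom left and sends it out at the top right. An *upward sweep* is the vertical mirror image. The sweeps alternate, beginning downwards, so the bundles line up. Consecutive gates of a sweep share $K$ rows, near the middle of which we put *direct exits* of alternating colours.

Two neighbouring unused exits of a non-empty pairing can be *spliced* into it: cut an arc that borders their face, and lead its ends to these exits. Joining the two exits outside restores the original pairing. We use this in two ways.

- To pass a bit, we provide one pair of direct exits for each value. The sending gate splices in the appropriate pair. The receiving gate joins that pair by a U-turn, which is added after its own splices.
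- The ladders before the first sweep and after the last are dead ends. Their gates splice in both exits, and each such ladder then has a unique solution, a U-turn.

**The gates.** Apart from splices, the gates have the following behaviours.

1. In the *first sweep*, a main cable and a closing cable of $s$ strands each run through direct exits, with the main cable above. Each gate leads the arriving main cable into the outgoing cable of $\sum_aS_a$. It passes the returning cable on as the main cable. The first gate joins the main and closing cables through $f$, and the last joins them directly.
2. Each *middle sweep* checks one constraint. A gate sums '$R_a$ followed by $S_a$' over all symbols $a$ and incoming bits, passing on the updated bit. The first gate starts from 0, and the last keeps only the terms that satisfy the constraint.
3. In the *last sweep*, each gate applies $\sum_aR_a$ and joins the two cables by nested arcs.

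Once the splices are undone, the cables form one closed band of $s$ strands. It passes through $f$ and visits every bundle between gates.

For counting, we reduce all coefficients to $\{0,\dots,q-1\}$. Every pairing above is admissible, so Lemma 6 realises each gate. Only finitely many behaviours occur, so $K$ and the stage length are constants, and the board is built in polynomial time. Every ladder has length divisible by $2q$.

Finally, $g\ge2B\log_2\beta-O(\log B)$. Given $\varepsilon>0$, we can thus fix $B$ so that $(\beta-\varepsilon)^w=O(2^{(1-\eta)v})$ for some $\eta>0$. To finish Theorem 1, it suffices to give codes for which the board reveals whether the formula is satisfiable.

### 4.4 Satisfiability

Here $s=1$ and $\lambda=\sqrt2$. The last two ladders have types upper and lower, and carry the two cables. Choose a pattern $\tau$ on the other $B-2$ ladders.

Group the exits of $\tau$ into pairs, called *links*. Each ladder of type both forms a link, and the remaining ladders are paired consecutively. Drawn as arcs, the links do not cross. The *parent* of a link is the link enclosing it, if there is one, and otherwise the outgoing cable.

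To *open* a link, reconnect its arc with its parent along a thin band, as a switch would. All these bands can be drawn disjointly.

A symbol is a pair $(\tau,U)$, where $U$ is a set of links. Its sender opens the links outside $U$, and its receiver opens those in $U$. There are $\sum_\tau 2^{|\tau|/2}=\Omega(\beta^{2B}/B)$ symbols, by (4).

Suppose the sender and receiver have the same symbol, and leave all ladders uncut. Every link forms a circle joined to its parent by exactly one band. All the circles are then absorbed into the outgoing cable. So a satisfying assignment gives a solution of the board.

Conversely, suppose a solution uses the sender of $(\tau,U)$ and the receiver of $(\tau',U')$ on one bundle. Then $\tau=\tau'$. A link in $U\setminus U'$ is opened at neither end. Its ladders, together with those it encloses, are then disconnected from the cables, whether or not any ladder is cut. Hence $U\subseteq U'$.

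The symbol of each group therefore changes at most $B$ times along the board. We repeat the whole list of clauses $BG+1$ times. During some repetition no symbol changes, and those symbols form a satisfying assignment.

### 4.5 Counting

As in [6], we use an inverse matrix to carry information from one gate to the next. A closed loop confined to part of the board never contributes to a solution, so we calculate at $\delta=0$.

A symbol is a pattern $\tau$ together with a low link state $x$ having $s$ left points and $|\tau|-s$ right points. Since $|\tau|\ge B$, equations (1) and (4) give $\Omega(\beta^{2B}/B)$ symbols.

The sender is $x$, with the returning cable running straight beneath it. The receiver first applies $1+E$ at every ladder of type both. It then applies $\sum_y\gamma_{yx}\,\bar y$, again above a straight returning cable. Here $\gamma$ is an integer matrix that inverts the matrix of Lemma 7 modulo $p$.

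By (3), a ladder of type both acts as $1-E$ modulo $q$. As $E^2=0$, the receiver's factor $1+E$ cancels this.

Consider a bundle with sender $S_a$ and receiver $R_b$. Modulo $q$, it leaves the returning cable unchanged, and acts on the outgoing cable by a combination of $(s,s)$-diagrams. The identity coefficient of this combination is $1$ modulo $p$ if $a=b$, and $0$ modulo $p$ otherwise.

A product of $(s,s)$-diagrams is the identity only if every factor is. The number of solutions of the board is multilinear in the behaviours of the gates. Lemma 8 and $pP=q$ therefore give
$$\#\{\text{solutions}\}\ \equiv\ \pm P\cdot\#\{\text{satisfying assignments}\}\pmod q .$$

Now add random affine equations to a CNF formula, as in Valiant and Vazirani [16]. A satisfiable formula is left with exactly one assignment with probability $\Omega(1/v)$, and an unsatisfiable one has none. So $O(v)$ counts modulo $q$ decide satisfiability.

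A count modulo $m$ determines the count modulo $q$, which proves the modular lower bounds. An exact count determines the count modulo every prime $p$, and $2\cos(\pi/2p)\to2$. This proves the last lower bound of Theorem 1. ∎

### 4.6 Planar Graphs

We keep the same arrangement of gates, now realised by Theorem 3, and omit the dead ends. Only the bundles change.

**Plane drawings.** Let a bundle consist of $2B$ single edges. Their exits alternate in colour, and each edge joins opposite colours. A pattern is a subset using equally many exits of each colour, so
$$\sum_\tau\lambda^{|\tau|}=\sum_j\binom Bj^2\lambda^{2j}\ \ge\ \frac{(1+\lambda)^{2B}}{B+1}.$$

For satisfiability, the last two edges carry the cables, and the links are consecutive pairs of the other used edges. For counting, we omit the factors $1+E$. We also discard the patterns that are too small for (1) to apply, of which there are only polynomially many in $B$.

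The arguments of Sections 4.4 and 4.5 are otherwise unchanged. The graph is bipartite and has maximum degree three. Slightly shearing each gate gives a plane drawing of width $2BG+O(1)$. The lower bounds follow with base $1+\lambda$.

**Path decompositions.** Let a bundle consist of $B$ vertices. Each is adjacent to two neighbouring exits of opposite colours in each of its two gates. A vertex has three possible types: spliced in by the sender, spliced in by the receiver, or passed through from one gate to the other. Its degree forces the two gates to agree on its type.

We require an even number of vertices to be passed through, using black and white exits alternately, so that the pairings are admissible. The last two vertices carry the cables. Forming links from consecutive pairs of the other passing strands, the code of Section 4.4 has $\Omega((2+\sqrt2)^B)$ symbols.

For each stage, take a bag containing its gate, the next gate, and all bundles present during that stage. These bags form a path decomposition of width $BG+O(1)$. This completes the proof of Theorem 2. ∎

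## 5 Limitations

Our hard boards are much longer than they are high. Theorem 1 therefore does not give the optimal base for square boards.

The saving in Section 4.2 uses the degree bound. An unrestricted Barred Simple Loop board has a plane drawing of width $w+1$. Under SETH, its optimal base for satisfiability thus lies between $\sqrt{2+2\sqrt2}$ and $1+\sqrt2$, and we have not determined it.

The counting algorithms of Theorem 2 need a plane drawing. We make no claim about them for an arbitrary linear arrangement of a planar graph.

## 6 Closing Remarks

By Tang's substitution, a genre with a $c\times c$ T-metacell inherits the satisfiability lower bound of Theorem 1, with base $(2+2\sqrt2)^{1/2c}$. There is no reason to expect this to be optimal. Our proof suggests how to do better: gates cost only a bounded number of extra rows, so the base is governed by how densely the genre can carry strands between them. Finding the counterpart of the ladder for Simple Loop or Slitherlink is the natural next problem.

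## References

1. H. Tang. *A framework for loop and path puzzle satisfiability NP-hardness results.* arXiv:2202.02046.
2. MIT Hardness Group, J. Brunner, L. Chung, E. D. Demaine, J. Diomidova, D. Hendrickson and A. Tockman. *ASP-completeness of Hamiltonicity in grid graphs, with applications to loop puzzles.* arXiv:2405.08377.
3. M. Cygan, S. Kratsch and J. Nederlof. *Fast Hamiltonicity checking via bases of perfect matchings.* arXiv:1211.1506.
4. N. Bojikian, V. Chekan and S. Kratsch. *Tight bounds for some classical problems parameterized by cutwidth.* arXiv:2502.15884.
5. B. van Geffen, B. Jansen, A. de Kroon and R. Morel. *Lower bounds for dynamic programming on planar graphs of bounded cutwidth.* arXiv:1806.10513.
6. R. Curticapean, N. Lindzey and J. Nederlof. *A tight lower bound for counting Hamiltonian cycles via matrix rank.* arXiv:1709.02311.
7. MIT Gadgets Group, J. Bosboom, E. D. Demaine, J. Diomidova, D. Hendrickson, H. Layers and J. Lynch. *Walking through doors is hard, even without staircases: universality and PSPACE-hardness of planar door gadgets.* arXiv:2006.01256.
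8. M. R. Garey, D. S. Johnson and R. E. Tarjan. The planar Hamiltonian circuit problem is NP-complete. *SIAM J. Comput.* 5 (1976).
9. A. Itai, C. H. Papadimitriou and J. L. Szwarcfiter. Hamilton paths in grid graphs. *SIAM J. Comput.* 11 (1982).
10. V. Pasquier. Two-dimensional critical systems labelled by Dynkin diagrams. *Nuclear Phys. B* 285 (1987).
11. B. W. Westbury. The representation theory of the Temperley–Lieb algebras. *Math. Z.* 219 (1995).
12. R. A. Spencer. The modular Temperley–Lieb algebra. *Rocky Mountain J. Math.* 53 (2023).
13. A. Hazi. Existence and rotatability of the two-colored Jones–Wenzl projector. *Bull. London Math. Soc.* 56 (2024).
14. K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7 (1987).
15. D. Lokshtanov, D. Marx and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Trans. Algorithms* 14 (2018).
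16. L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47 (1986).
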